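\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\MM}{\mathcal{M}_2}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Discrete Martingale Optimal Transport Via Cancellation]
{Discrete Martingale Optimal Transport Via a Cancellation Rule for the Convex Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
B\"auerle and Schmithals showed that, for discrete marginals and a payoff of
martingale Spence Mirrlees type, the upper price bound is attained only by the
unique left-monotone transport plan, and that a finite algorithm computes this
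plan. We derive all of this from one cancellation rule for the convex order,
which is proved by replacing a convex function by its chords. Jensen's
inequality is the only result we use without proof. The same chords give an
optimal super replication strategy in closed form. An example illustrates the
method and shows that a partial converse stated by these authors has to be
restricted.
\end{abstract}
\maketitle

\noindent{\small\textsc{Key words:} martingale optimal transport; convex order;
left-monotone transport plan; super replication}

\section{Introduction}

Call prices for two maturities determine the laws $\mu$ and $\nu$ of an asset
price at these dates, but not the joint law. An exotic option therefore has a
whole range of consistent prices. The study of such ranges goes back to
\cite{Ho}. In \cite{BHP} the upper bound was formulated as a transport problem:
maximize the expected payoff over all martingale laws with marginals $\mu$ and
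$\nu$.

Left-monotone transport plans were introduced in \cite{BJ}, where their
existence and uniqueness are proved. Their optimality under the martingale
Spence Mirrlees condition $c_{xyy}>0$ is due to \cite{HT} and \cite{BHT}. Other
proofs of uniqueness use Skorokhod embedding \cite{BHT} or a sufficient
optimality criterion \cite{Gr}, and \cite{BHN} simplifies the construction by
means of potential functions.

B\"auerle and Schmithals \cite{BS} gave an elementary treatment for finitely
supported marginals, with no smoothness assumption on the payoff. Their main
result \cite[Theorems 4.2, 5.4 and 5.5]{BS} identifies the optimizer as the
unique left-monotone plan and constructs it. The proof has four separate parts.
Sherman's theorem and linear programming provide an optimizer. A short exchange
of mass shows that it is left-monotone. An elimination argument gives
uniqueness. The longest part is a case by case comparison of call price
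functions, which shows that the algorithm never gets stuck.

In this paper one lemma replaces all four parts. It says that a martingale
transport may be cancelled from a convex order relation if it jumps over none of
the remaining target mass. Cancelling the left part of a left-monotone plan gives
optimality and uniqueness. Cancelling one step of the algorithm gives existence.

The ideas we build on are the following. In \cite[Lemma 2.8]{BJ} a convex
function is replaced by its chord on one interval in order to remove a single
atom and construct a martingale plan. Our lemma is that computation, done on all
gaps of the remaining mass at once. (This operation on functions is the action of
Kellerer's dilation, see \cite[Definition 2.1]{BJ2}.) The extremal property
\eqref{eq:tail} below is equivalent to \cite[Theorem 1.8]{BJ}. Closest to our
derivation of it is \cite[Lemma 3.1]{Gr}, which proceeds atom by atom and
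distinguishes whether their ranges are nested or disjoint. Decomposing a payoff
into building blocks as in \eqref{eq:sum} follows \cite[Section 7]{NST}. Our
contribution is the observation that the chord computation yields the extremal
property directly, with no induction and no case distinction, and thereby proves
the whole theorem.

One sentence of \cite[Theorem 4.2]{BS}, a partial converse, is false as stated.
We give a counterexample and prove the version which the argument in \cite{BS}
supports.

Section~\ref{sec:prelim} contains the problem and the cancellation rule.
Optimality and uniqueness are proved in Section~\ref{sec:opt} and existence in
Section~\ref{sec:algo}, which completes the proof of the main theorem.
Section~\ref{sec:dual} solves the dual problem, and Section~\ref{sec:example}
treats the converse and an example.

\section{Preliminary Results and the Problem}\label{sec:prelim}

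Unless stated otherwise, measures are non-negative and have finite support. We
write $\alpha(f)=\int f\,d\alpha$. Two measures on $\R$ are in \emph{convex
order}, $\alpha\le_c\beta$, if $\alpha(f)\le\beta(f)$ for all convex
$f:\R\to\R$. In this case they have the same total mass (take $f=\pm1$), and all
atoms of $\alpha$ lie in the convex hull of $\supp\beta$ (take for $f$ the
distance to this hull).

A \emph{martingale transport plan} from $\alpha$ to $\beta$ is a measure $R$ on
$\R^2$ with marginals $\alpha$ and $\beta$ such that $\sum_yR(x,y)(y-x)=0$ for
every $x$. We denote the set of these plans by $\MM(\alpha,\beta)$. The points
$y$ with $R(x,y)>0$ are the \emph{targets} of $x$. We say that $R$ \emph{jumps
over} $z$ if some $x$ has targets $y^-,y^+$ with $y^-<z<y^+$. Jensen's
inequality, applied for each $x$, gives
\begin{equation}\label{eq:jensen}
  \alpha(g)\le\beta(g)\quad\text{for all convex } g.
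\end{equation}
Equality holds if, for each $x$, the function $g$ is affine on the convex hull of
the targets of $x$.

Throughout we fix probability measures
\[
  \mu=\sum_{j=1}^N\omega_j\delta_{x_j}\ \le_c\ \nu=\sum_{i=1}^M\vartheta_i\delta_{y_i}
\]
with positive weights and with $x_1<\dots<x_N$ and $y_1<\dots<y_M$. Let $X,Y$ be
the coordinates on $\Omega=\supp\mu\times\supp\nu$. The upper price bound problem
for a payoff $c:\Omega\to\R$ is
\begin{equation}\label{P}\tag{P}
  \max\ \E_\Q[c(X,Y)]\quad\text{s.t.}\quad \Q\in\MM(\mu,\nu).
\end{equation}

For a convex $f:\R\to\R$ and a finite set $F\subset\R$, let $f^F$ be the function
obtained by replacing $f$ by its chord between any two consecutive points of $F$.
A secant line lies above $f$ between its two nodes and below $f$ elsewhere, so
$f^F$ is the maximum of $f$ and these secant lines. Hence
\begin{equation}\label{eq:chord}
  f^F\text{ is convex},\qquad f^F\ge f,\qquad f^F=f\text{ on }F.
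\end{equation}

\begin{lemma}[Cancellation rule]\label{lem:cancel}
Let $\alpha+\eta\le_c\beta+\zeta$. If some $R\in\MM(\alpha,\beta)$ jumps over no
atom of $\zeta$, then $\eta\le_c\zeta$.
\end{lemma}

\begin{proof}
Let $F$ consist of the atoms of $\zeta$ and the endpoints of a compact interval
containing $\supp\beta$. Given a convex $f$, put $g=f^F$. Since $R$ jumps over no
point of $F$, the function $g$ is affine on the convex hull of the targets of each
$x$. Thus $\alpha(g)=\beta(g)$, and these terms cancel from
$(\alpha+\eta)(g)\le(\beta+\zeta)(g)$. With \eqref{eq:chord} we obtain
\[
  \eta(f)\le\eta(g)\le\zeta(g)=\zeta(f).\qedhere
\]
\end{proof}

\section{Left-Monotonicity and the Martingale Spence Mirrlees Condition}\label{sec:opt}

The following notion is taken from \cite{BJ}.

\begin{definition}
A plan $\Q\in\MM(\mu,\nu)$ is \emph{left-monotone} if, whenever $x<x'$, no target
of $x'$ lies strictly between two targets of $x$.
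\end{definition}

The condition imposed on the payoff in \cite{BS} is that
\begin{equation}\label{eq:SM}
\begin{split}
  \lambda\,[c(x',y^+)-c(x,y^+)]&+(1-\lambda)\,[c(x',y^-)-c(x,y^-)]\\
  &-[c(x',y')-c(x,y')]>0
\end{split}
\end{equation}
for all $x<x'$ in $\supp\mu$ and $y^-<y'<y^+$ in $\supp\nu$, where
$\lambda=\frac{y'-y^-}{y^+-y^-}$. It says that $c(x',\cdot)-c(x,\cdot)$ is
strictly convex on $\supp\nu$. In particular, the functions
\[
  f_k:=c(x_{k+1},\cdot)-c(x_k,\cdot),\qquad k=1,\dots,N-1,
\]
extend to piecewise linear convex functions on $\R$, which we also denote by
$f_k$. We can now state the main theorem.

\begin{theorem}[\cite{BS}]\label{thm:main}
There is exactly one left-monotone plan $\Q_l\in\MM(\mu,\nu)$, and the algorithm
of Section~\ref{sec:algo} constructs it in at most $N+M-1$ steps. If $c$ satisfies
\eqref{eq:SM}, then $\Q_l$ is the unique optimal solution of \eqref{P}. In
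particular, every optimal solution is left-monotone.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:algo} below, whose proof uses only Lemma~\ref{lem:cancel}, the
algorithm produces a left-monotone plan in at most $N+M-1$ steps. Let $\Q_l$ be
any left-monotone plan, let $\Q\in\MM(\mu,\nu)$, and let $c$ satisfy
\eqref{eq:SM}.

\emph{Optimality.} For $k=1,\dots,N-1$ let $\mu_k$ be the restriction of $\mu$ to
$\{x_1,\dots,x_k\}$, and put
\[
  \eta_k=\Q(X>x_k,\,Y\in\cdot\,),\qquad \zeta_k=\Q_l(X>x_k,\,Y\in\cdot\,).
\]
The restriction of $\Q$ to $\{X\le x_k\}$ belongs to $\MM(\mu_k,\nu-\eta_k)$, so
\eqref{eq:jensen} gives
\[
  \mu_k+\eta_k\le_c\nu=(\nu-\zeta_k)+\zeta_k .
\]
The restriction of $\Q_l$ to $\{X\le x_k\}$ belongs to $\MM(\mu_k,\nu-\zeta_k)$,
and by left-monotonicity it jumps over no atom of $\zeta_k$. Hence
Lemma~\ref{lem:cancel} yields
\begin{equation}\label{eq:tail}
  \eta_k\le_c\zeta_k .
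\end{equation}
Now write
\begin{equation}\label{eq:sum}
  c(X,Y)=c(x_1,Y)+\sum_{k=1}^{N-1}1_{\{X>x_k\}}f_k(Y).
\end{equation}
The first term has the same expectation under both plans and the $f_k$ are convex,
so
\begin{equation}\label{eq:opt}
  \E_\Q[c]-\E_{\Q_l}[c]=\sum_{k=1}^{N-1}\big(\eta_k(f_k)-\zeta_k(f_k)\big)\le0 .
\end{equation}

\emph{Uniqueness.} Suppose $\Q\ne\Q_l$ and regard $d=\Q-\Q_l$ as a function on
$\Omega$. Since \eqref{eq:SM} consists of finitely many strict inequalities, it also
holds for $c+\varepsilon d$ when $\varepsilon>0$ is small. For this payoff
\eqref{eq:opt} gives
\[
  \E_\Q[c]-\E_{\Q_l}[c]\le-\varepsilon\sum_{(x,y)\in\Omega}d(x,y)^2<0 .
\]
Thus $\Q_l$ is the only optimal solution. Finally, $c(x,y)=xy^2$ satisfies
\eqref{eq:SM}. Any two left-monotone plans are therefore both the only optimal
solution for this payoff, and so they coincide.
\end{proof}

\begin{remark}
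If $c$ is defined on $\R^2$ and $c_{xyy}>0$, then $c_x(t,\cdot)$ is strictly
convex. Hence $t\mapsto\lambda c(t,y^+)+(1-\lambda)c(t,y^-)-c(t,y')$ has a positive
derivative, and \eqref{eq:SM} follows. The lower price bound is obtained by applying
Theorem~\ref{thm:main} to the reflected marginals and the payoff $-c(-x,-y)$.
\end{remark}

\section{An Algorithm for the Optimal Solution of (P)}\label{sec:algo}

We always send mass from the smallest remaining atom of $\mu$ to its nearest
neighbours among the remaining atoms of $\nu$.

\medskip
\noindent\textbf{Algorithm.} Start with $\mu'=\mu$, $\nu'=\nu$ and $\Q=0$. While
$\mu'\neq0$, perform the following step.
\begin{enumerate}
\item Let $x$ be the smallest atom of $\mu'$. Let $a$ be the largest atom of $\nu'$
with $a\le x$, and let $b$ be the smallest atom of $\nu'$ with $b\ge x$.
\item Let $\rho$ be the probability measure on $\{a,b\}$ with mean $x$. Let $s$ be
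the largest number such that $s\delta_x\le\mu'$ and $s\rho\le\nu'$.
\item Add $s\,\delta_x\otimes\rho$ to $\Q$, and replace $(\mu',\nu')$ by
$(\mu'-s\delta_x,\ \nu'-s\rho)$.
\end{enumerate}

This is the algorithm of \cite[Section 5]{BS}. Its Cases I and II are $a=b$ and
$a<b$, and its subcases record which constraint determines $s$.

\begin{theorem}\label{thm:algo}
The algorithm stops after at most $N+M-1$ steps with a left-monotone plan
$\Q\in\MM(\mu,\nu)$.
\end{theorem}

\begin{proof}
Suppose that $0\ne\mu'\le_c\nu'$, as is the case at the start. Then $a$ and $b$
exist, so the step can be performed. The plan $s\,\delta_x\otimes\rho$ jumps over
no atom of $\nu'$, and Lemma~\ref{lem:cancel} gives
$\mu'-s\delta_x\le_c\nu'-s\rho$. Thus the convex order is preserved.

By the maximality of $s$, each step deletes an atom of $\mu'$ or of $\nu'$. These
measures have equal mass, so they vanish together and the last step deletes at least
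two atoms. Hence the algorithm stops after at most $N+M-1$ steps. Its output is a
sum of martingale transport plans and has marginals $\mu$ and $\nu$.

Let $y^-<y^+$ be targets of $x$. Since $\nu'$ never gains atoms, the intervals
$[a,b]$ used for $x$ increase, so the last one contains $y^-$ and $y^+$. From that
step on, $\nu'$ has no atom in $(y^-,y^+)$. Every $x'>x$ is treated later and
therefore has no target in this interval.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete. Sherman's theorem, which states
that $\mu\le_c\nu$ implies $\MM(\mu,\nu)\neq\emptyset$, has been obtained along the
way.

\section{A Formula for the Optimal Solution of (D)}\label{sec:dual}

The dual of \eqref{P} is the super replication problem
\begin{equation}\label{D}\tag{D}
\begin{aligned}
  \min\quad&\sum_{j=1}^N\omega_j\varphi_j+\sum_{i=1}^M\vartheta_i\psi_i\\
  \text{s.t.}\quad&\varphi_j+\psi_i+h_j(y_i-x_j)\ge c(x_j,y_i)\quad\text{for all }j,i.
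\end{aligned}
\end{equation}
The recursion in \cite[Section 6]{BS} fixes some of the variables and leaves the
others to be found from the remaining inequalities. The chords used above provide
all of them. With $f_k$ and $\zeta_k$ as in Section~\ref{sec:opt}, put
\[
  F_k=\supp\zeta_k\cup\{y_1,y_M\},\qquad g_k=f_k^{F_k},\qquad
  G_j=\sum_{k=j}^{N-1}g_k,
\]
so that $G_N=0$.

\begin{theorem}\label{thm:dual}
If $c$ satisfies \eqref{eq:SM}, then
\[
  \psi_i=c(x_1,y_i)+G_1(y_i),\qquad \varphi_j=-G_j(x_j),\qquad h_j=-G_j'(x_j+)
\]
is an optimal solution of \eqref{D}, with value $\E_{\Q_l}[c]$.
\end{theorem}

\begin{proof}
Using first $f_k\le g_k$ and then the convexity of $G_j$, we obtain
\[
  c(x_j,y_i)=c(x_1,y_i)+\sum_{k<j}f_k(y_i)\le\psi_i-G_j(y_i)
  \le\psi_i+\varphi_j+h_j(y_i-x_j).
\]
So the triple is feasible. Suppose that $\Q_l(x_j,y_i)>0$. Then $y_i\in F_k$ for all
$k<j$, so the first inequality is an equality. By left-monotonicity, every $g_k$
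with $k\ge j$ is affine on the convex hull of the targets of $x_j$. This hull either
equals $\{x_j\}$ or contains $x_j$ in its interior, so the second inequality is an
equality too.

Integrating the constraints of \eqref{D} with respect to $\Q_l$ shows that every
feasible triple has value at least $\E_{\Q_l}[c]$, and that ours has exactly this
value.
\end{proof}

\section{The Partial Converse and an Example}\label{sec:example}

According to the last sentence of \cite[Theorem 4.2]{BS}, the payoff must satisfy
\eqref{eq:SM} whenever \eqref{P} has a unique solution and this solution is
left-monotone. The argument given there reverses an exchange of mass, which is
possible only where there is mass to move. It proves the following.

\begin{lemma}\label{lem:converse}
Suppose that $\Q_l$ is the unique optimal solution of \eqref{P} for some payoff $c$.
Then the inequality in \eqref{eq:SM} holds for all $x<x'$ and $y^-<y'<y^+$ such that
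$(x,y')$, $(x',y^-)$ and $(x',y^+)$ are atoms of $\Q_l$.
\end{lemma}

\begin{proof}
The signed measure
\[
  \sigma=(\delta_{x'}-\delta_x)\otimes
  \big(\lambda\delta_{y^+}+(1-\lambda)\delta_{y^-}-\delta_{y'}\big)
\]
has zero marginals, satisfies $\sum_y\sigma(u,y)(y-u)=0$ for every $u$, and is
positive only at the three given atoms. For small $\varepsilon>0$ the measure
$\Q_l-\varepsilon\sigma$ is thus another element of $\MM(\mu,\nu)$. Hence
$\sigma(c)>0$, which is the assertion.
\end{proof}

We now illustrate the results and show that the restriction to atoms of $\Q_l$ cannot
be dropped. Let
\[
  \mu=\tfrac12(\delta_1+\delta_2),\qquad
  \nu=\tfrac14(\delta_0+\delta_1+\delta_2+\delta_3).
\]
The algorithm takes four steps, in which $(x,a,b,s)$ equals
\[
  (1,1,1,\tfrac14),\qquad(1,0,2,\tfrac14),\qquad(2,2,2,\tfrac18),\qquad(2,0,3,\tfrac38).
\]
With rows $x=1,2$ and columns $y=0,1,2,3$, the result is
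\[
  \Q_l=\frac18\begin{pmatrix}1&2&1&0\\1&0&1&2\end{pmatrix}.
\]
For $c(x,y)=xy^2$ we have $f_1(y)=y^2$ on $\supp\nu$ and $F_1=\{0,2,3\}$.
Theorem~\ref{thm:dual} gives $\psi=(0,3,8,18)$ and $\varphi=h=(-2,0)$. Both
\eqref{P} and \eqref{D} have the value $25/4$.

Next let $c(1,3)=-1$, $c(2,1)=-2$ and $c=0$ elsewhere. Then $c\le0$, with equality
exactly on $\supp\Q_l$. So $\Q_l$ is optimal, and every optimal plan is concentrated
on $\supp\Q_l$. Such a plan is left-monotone and hence equals $\Q_l$. Thus \eqref{P}
has a unique solution, and this solution is left-monotone. But for $(x,x')=(1,2)$ and
$(y^-,y',y^+)=(1,2,3)$ the left-hand side of \eqref{eq:SM} is
\[
  \tfrac12\cdot1+\tfrac12\cdot(-2)-0=-\tfrac12 .
\]
The unrestricted converse is therefore false.

\end{document}
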